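\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem*{xrem}{Remark}

\def\Ex{\mathbb E}
\def\er{\mathbb R}
\def\Pr{\mathbb P}

\begin{document}

\title{Weak and strong moments of multilinear forms in independent log-concave and convex random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the $p$-th moment of a $d$-linear form in independent log-concave vectors, with values in any normed space, is comparable to the largest of its $2^d$ mixed weak moments. The constant depends only on $d$. The same holds for $(-1/r)$-concave vectors when $1\leq p\leq r-1$. For $d=1$ this extends the inequality conjectured by Lata{\l}a and proved by Zhang to heavy-tailed convex measures. We deduce the estimate for Gaussian chaoses in Banach spaces conjectured by Adamczak, Lata{\l}a and Meller. We also obtain its analogue, in every order, for decoupled chaoses generated by isotropic unconditional log-concave vectors or by independent symmetric variables with log-concave tails.
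\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_d$ be independent random vectors, $X_j\in\er^{n_j}$, let $A$ be a $d$-linear map into a normed space $(F,\|\ \|)$, and put $S=A(X_1,\ldots,X_d)$. We look for two-sided bounds on $\|S\|_p=(\Ex\|S\|^p)^{1/p}$, $1\leq p<\infty$. Every set $I\subset[d]=\{1,\ldots,d\}$ supplies a lower bound. Write $\Ex_I$ for integration with respect to $(X_j)_{j\in I}$ and define the \emph{mixed weak moment}
\[
\sigma_{p,I}(S)=\sup\big\{\Ex\|\Ex_I(hS)\|\colon\ h=h((X_j)_{j\in I}),\ \|h\|_{p'}\leq1\big\},
\]
where $h$ is real valued and $1/p+1/p'=1$. H\"older's inequality gives $\sigma_{p,I}(S)\leq\|S\|_p$. The extreme cases are the mean and the usual weak moment:
\[
\sigma_{p,\emptyset}(S)=\Ex\|S\|,\qquad \sigma_{p,[d]}(S)=\sup_{\|\varphi\|_*\leq1}\|\varphi(S)\|_p .
\]

For $d=1$, reversing these bounds means proving that
\begin{equation}
\label{linear}
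(\Ex\|X\|^p)^{1/p}\leq C\Big(\Ex\|X\|+\sup_{\|\varphi\|_*\leq1}\|\varphi(X)\|_p\Big).
\end{equation}
Lata{\l}a \cite{L11}, following \cite{LW}, conjectured \eqref{linear} for all log-concave $X$. The main theorem of \cite{L11} treats isotropic unconditional log-concave vectors, with $\Ex\|X\|$ replaced by the mean norm of a product exponential vector. Zhang \cite{Zh} has recently proved the conjecture in full. We extend the inequality in two directions: to heavy-tailed measures and to forms of arbitrary order.

Let $0<r<\infty$. A random vector with law $\mu$ is called \emph{$(-1/r)$-concave} if
\[
\mu(\lambda K+(1-\lambda)L)\geq\big(\lambda\mu(K)^{-1/r}+(1-\lambda)\mu(L)^{-1/r}\big)^{-r}
\]
for all $\lambda\in(0,1)$ and all compact sets $K,L$ of positive measure. These laws belong to Borell's class of convex measures \cite{Bo74}. The limiting case $r=\infty$ is log-concavity, which implies $(-1/r)$-concavity for every $r$. By \cite{Bo75}, a law on $\er^n$ not carried by an affine hyperplane is $(-1/r)$-concave, $r<\infty$, exactly when it has a density $W^{-(n+r)}$ with $W\colon\er^n\to(0,\infty]$ convex. Its moment of order $r$ may be infinite. For $1\leq p<r$ we put
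\[
\kappa_{p,r}=\Big(\frac{r}{r-p}\Big)^{1/p},\qquad \kappa_{p,\infty}=1.
\]
Observe that $\kappa_{p,r}\leq(1+p)^{1/p}\leq2$ whenever $p\leq r-1$.

\begin{thm}
\label{main}
Let $1\leq p<r\leq\infty$ and let $X_1,\ldots,X_d$ be independent $(-1/r)$-concave random vectors. Then for every $d$-linear map $A$ into a normed space,
\[
\max_{I\subset[d]}\sigma_{p,I}(S)\leq\|S\|_p\leq C(d)\,\kappa_{p,r}^d\max_{I\subset[d]}\sigma_{p,I}(S).
\]
\end{thm}

No symmetry of the vectors is required. None of the $2^d$ terms can be omitted, and for $r\geq2$ the factor $\kappa_{p,r}^d$ is optimal up to a constant depending on $d$. In the case $d=1$, $r=\infty$ we claim nothing new: Zhang's theorem has better constants there, and we use it in the proof.

Section 2 recalls earlier work and two standard lemmas. In Section 3 we show how the comparison of moments passes from linear to multilinear forms, which proves Theorem \ref{main} for $r=\infty$. Section 4 deals with finite $r$. In Section 5 we evaluate the mixed weak moments in the unconditional setting and derive the estimates for Gaussian and Rademacher chaoses.

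\subsection*{Notation}
For $I\subset[d]$ let $H_I=\bigotimes_{j\in I}\er^{n_j}$ be the space of real arrays indexed by $(i_j)_{j\in I}$, with its standard scalar product and $\ell_q$-norms $|\cdot|_q$. For disjoint $I,J$, $z\in H_I$ and $z'\in H_J$, the array of products of entries is $z\otimes z'\in H_{I\cup J}$. We set $X_I=\bigotimes_{j\in I}X_j$, with $H_\emptyset=\er$ and $X_\emptyset=1$, and regard $A$ as a linear map on $H_{[d]}$. We may take $F$ finite dimensional and, by passing to a quotient, allow its norm to be a seminorm.

The $L_p$-centroid body of a random vector $Y$ with finite $p$-th moment is
\[
Z_p(Y)=\{\Ex(hY)\colon\|h\|_{p'}\leq1\}.
\]
It is the symmetric compact convex set with support function $t\mapsto\|\langle t,Y\rangle\|_p$, and it increases with $p$. For a seminorm $N$, the number $\sup_{Z_p(Y)}N$ equals the supremum of $\|\varphi(Y)\|_p$ over linear functionals with $|\varphi|\leq N$. Moreover,
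\begin{equation}
\label{sigmaZ}
\sigma_{p,I}(S)=\sup_{z\in Z_p(X_I)}\Ex\|A(z\otimes X_{[d]\setminus I})\|.
\end{equation}

The letter $C$ stands for absolute constants and $C(d)$ for constants depending only on $d$. They may change from line to line. We write $a\sim_d b$ if $a/C(d)\leq b\leq C(d)a$.

\section{Known results}

For log-concave vectors, \eqref{linear} was first obtained for Euclidean norms \cite{Pa,ALL}. It was also known for $\ell_s$-norms, $s<\infty$, with a constant depending on $s$ \cite{LS}, and for unconditional vectors, with a constant depending on the cotype of the space \cite{L11}. The general result reads as follows.

\begin{thm}[Zhang {\cite[Theorem 1.1]{Zh}}]
\label{zhang}
For every log-concave vector $X$, seminorm $N$ and $p\geq1$,
\[
\|N(X)\|_p\leq\Ex N(X)+(2+2e)\sup_{Z_p(X)}N .
\]
\end{thm}

For $(-1/r)$-concave vectors, the Euclidean case was treated in \cite{AGL}. We shall also need a result on variables $\eta$ with \emph{log-concave tails}, meaning that $t\mapsto\Pr(|\eta|\geq t)$ is log-concave on $[0,\infty)$.

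\begin{thm}[\cite{L96}, see also \cite{GK}]
\label{tails}
If $X$ has independent symmetric coordinates with log-concave tails, then for all $p\geq1$ inequality \eqref{linear} holds for every norm, and $\|\langle t,X\rangle\|_{2p}\leq C\|\langle t,X\rangle\|_p$ for every $t$.
\end{thm}

For $d\geq2$ one may apply \eqref{linear} conditionally to one vector after another. This leads to bounds like the Gaussian estimates of Borell and of Arcones and Gin\'e (see \cite{AG}), in which the suprema over the bodies $Z_p(X_j)$ stand \emph{inside} the expectations. The difficulty is to move them outside, as in \eqref{sigmaZ}.

For $F=\er$, two-sided estimates without expected suprema were found by Lata{\l}a \cite{L06} for Gaussian chaoses. Adamczak and Lata{\l}a \cite{AL} obtained them for independent symmetric variables with log-concave tails when $d\leq3$, and for exponential variables in every order. For general $F$, Adamczak, Lata{\l}a and Meller posed the following problem.

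\begin{conj}[\cite{ALM1,ALM2}]
\label{alm}
If $X_1,\ldots,X_d$ are independent standard Gaussian vectors and $p\geq1$, then
\[
\|S\|_p\sim_d\sum_{I\subset[d]}\sum_{\mathcal P}p^{|\mathcal P|/2}
\sup\Big\{\Ex\Big\|A\Big(\bigotimes_{P\in\mathcal P}x^P\otimes X_{[d]\setminus I}\Big)\Big\|\colon x^P\in H_P,\ |x^P|_2\leq1\Big\},
\]
where $\mathcal P$ runs over the partitions of $I$ into nonempty sets.
\end{conj}

They proved the lower bound, and an upper bound with additional terms that can be removed in a class of spaces containing $L_q$, $q<\infty$. For $d=2$ they also proved the conjecture up to logarithmic factors. We are not aware of an earlier proof of the full conjecture, or of the general estimate of \cite{AL} for $d\geq4$.

We end this section with two lemmas of a standard kind. The first is a version of Borell's lemma \cite{Bo74}. Its proof uses the bounds
\begin{equation}
\label{gamma}
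\frac{\kappa_{p,r}}{r+1}\leq\Big(\frac{\Gamma(r-p)}{\Gamma(r)}\Big)^{1/p}\leq\frac{e\,\kappa_{p,r}}{r},\qquad1\leq p<r<\infty .
\end{equation}
To check them, write $\Gamma(r-p)/\Gamma(r)=\kappa_{p,r}^p\Gamma(r+1-p)/\Gamma(r+1)$. The left inequality follows from $(\log\Gamma)'(x)\leq\log x$. The right one follows from $\Gamma(r+1)\geq(r/e)^r$ and from $\Gamma(r+1-p)\leq\Gamma(r+1)^{1-p/r}$, a consequence of log-convexity.

\begin{lem}
\label{borell}
Let $X$ be $(-1/r)$-concave, $N$ a seminorm and $1\leq q\leq p<r\leq\infty$. If $\Pr(N(X)>a)\leq e^{-2q}$, then $\|N(X)\|_p\leq7\kappa_{p,r}\frac pq\,a$. In particular,
\[
\|N(X)\|_p\leq7e^2\kappa_{p,r}\frac pq\,\|N(X)\|_q<\infty .
\]
\end{lem}

\begin{proof}
By taking limits we may assume that $r<\infty$ and $a>0$. Let $\lambda>1$ and suppose that $\tau=\Pr(N(X)>\lambda a)>0$. If $N(x)>\lambda a$ and $N(y)\leq a$, then $N(\frac2{\lambda+1}x+\frac{\lambda-1}{\lambda+1}y)>a$. Since $\Pr(N(X)\leq a)\geq e^{-q}$, the concavity assumption and inner regularity give
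\[
e^{2q/r}\leq\frac2{\lambda+1}\tau^{-1/r}+\frac{\lambda-1}{\lambda+1}e^{q/r}.
\]
Hence $\tau^{-1/r}\geq e^{q/r}+\frac{\lambda+1}2(e^{2q/r}-e^{q/r})\geq1+\frac{\lambda q}{2r}$, and
\[
\Ex\Big(\frac{N(X)}a\Big)^p\leq1+\int_0^\infty\frac{p\lambda^{p-1}\,d\lambda}{(1+\frac{\lambda q}{2r})^{r}}
=1+\Big(\frac{2r}q\Big)^p\frac{\Gamma(p+1)\Gamma(r-p)}{\Gamma(r)} .
\]
By \eqref{gamma} and $\Gamma(p+1)\leq p^p$, the right side is at most $1+(2e\kappa_{p,r}p/q)^p$. This proves the first claim and the finiteness of the moments. Markov's inequality then allows us to take $a=e^2\|N(X)\|_q$.
\end{proof}

\begin{lem}
\label{product}
Let $1\leq q\leq p$. Suppose that $X_1,\ldots,X_d$ are independent and that $\|N(X_j)\|_p\leq\alpha\|N(X_j)\|_q<\infty$ for all $j$ and all seminorms $N$. Then $\|N(X_I)\|_p\leq\alpha^{|I|}\|N(X_I)\|_q$ for every $I\subset[d]$ and every seminorm $N$ on $H_I$.
\end{lem}

\begin{proof}
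Choose $j\in I$ and consider the seminorm $N'(z)=\|N(z\otimes X_j)\|_q$ on $H_{I\setminus\{j\}}$. Integrating first in $X_j$ we get $\|N(X_I)\|_p\leq\alpha\|N'(X_{I\setminus\{j\}})\|_p$. Since $\|N'(X_{I\setminus\{j\}})\|_q=\|N(X_I)\|_q$, induction on $|I|$ completes the proof.
\end{proof}

\section{Log-concave case}

Let $p,\alpha\geq1$. We say that a random vector $X$ with finite moment of order $2p$ has property $\mathrm{WS}(p,\alpha)$ if
\begin{equation}
\label{WS}
\|N(X)\|_{2p}\leq\alpha\max\Big\{\Ex N(X),\ \sup_{Z_p(X)}N\Big\}\quad\text{for every seminorm }N.
\end{equation}
This implies that $\|N(X)\|_{2p}\leq\alpha\|N(X)\|_p$.

The next theorem is the main step. We apply \eqref{WS} conditionally to an auxiliary seminorm, in which each functional is divided by the sum of the conditional mean of $\|S\|$ and its own conditional $p$-th moment.

\begin{thm}
\label{tensor}
If $X_1,\ldots,X_d$ are independent and have property $\mathrm{WS}(p,\alpha)$, then for every $d$-linear map $A$ into a normed space,
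\[
\|S\|_p\leq(d+1)!\,\alpha^{d^3}\max_{I\subset[d]}\sigma_{p,I}(S).
\]
\end{thm}

\begin{proof}
Let $\Phi$ be a countable dense subset of the unit ball of $F^*$, and write $\Ex_k=\Ex_{\{k\}}$. Define
\[
m_k=\Ex_k\|S\|\quad(1\leq k\leq d),\qquad
V_k=\sup_{\varphi\in\Phi}\big(\Ex_{[k]}|\varphi(S)|^p\big)^{1/p}\quad(0\leq k\leq d).
\]
Thus $V_0=\|S\|$, $V_d=\sigma_{p,[d]}(S)$, and $V_k$ depends only on $X_{k+1},\ldots,X_d$. We will show that
\begin{equation}
\label{step}
\|V_{k-1}\|_p\leq\alpha\|m_k\|_p+\alpha^k\|V_k\|_p,\qquad1\leq k\leq d.
\end{equation}

Fix $k$ and condition on $(X_j)_{j\neq k}$. Then $S=TX_k$ for a fixed linear map $T\colon\er^{n_k}\to F$. Put $w_\varphi=(\Ex_k|\varphi(S)|^p)^{1/p}$ and
\[
N(y)=\sup_{\varphi\in\Phi}\frac{|\varphi(Ty)|}{m_k+w_\varphi},\qquad y\in\er^{n_k}.
\]
If $m_k=0$, then $S=0$ conditionally almost surely, and we set $N=0$. When $m_k>0$ we have $N(y)\leq\|Ty\|/m_k$, so $\Ex_kN(X_k)\leq1$. For $z\in Z_p(X_k)$ we have $|\varphi(Tz)|\leq w_\varphi$, so $N(z)\leq1$. By \eqref{WS}, the random variable $R=N(X_k)$, which depends on all the vectors $X_j$, satisfies
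\begin{equation}
\label{R}
\Ex_kR^{2p}\leq\alpha^{2p}.
\end{equation}
By its definition, almost surely
\[
|\varphi(S)|\leq Rm_k+Rw_\varphi\quad\text{for all }\varphi\in\Phi .
\]

Now fix $X_k,\ldots,X_d$ instead. For each $\varphi$, take the $L_p$-norm of the last inequality with respect to $X_1,\ldots,X_{k-1}$. Neither $R$ nor $m_k$ depends on $\varphi$, so the triangle and Cauchy--Schwarz inequalities give
\[
V_{k-1}\leq\big(\Ex_{[k-1]}(Rm_k)^p\big)^{1/p}
+\big(\Ex_{[k-1]}R^{2p}\big)^{1/(2p)}\sup_{\varphi\in\Phi}\big(\Ex_{[k-1]}w_\varphi^{2p}\big)^{1/(2p)} .
\]
For fixed $\varphi$ and $X_{k+1},\ldots,X_d$, the variable $w_\varphi$ is a seminorm of $X_{[k-1]}$. By Lemma \ref{product},
\[
\big(\Ex_{[k-1]}w_\varphi^{2p}\big)^{1/(2p)}\leq\alpha^{k-1}\big(\Ex_{[k-1]}w_\varphi^p\big)^{1/p}\leq\alpha^{k-1}V_k .
\]
Consequently,
\[
\|V_{k-1}\|_p\leq\|Rm_k\|_p+\alpha^{k-1}\big\|(\Ex_{[k-1]}R^{2p})^{1/(2p)}V_k\big\|_p .
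\]
The variables $m_k$ and $V_k$ do not depend on $X_k$. By \eqref{R} and Jensen's inequality,
\[
\Ex_kR^p\leq\alpha^p,\qquad\Ex_k\big(\Ex_{[k-1]}R^{2p}\big)^{1/2}\leq\big(\Ex_{[k]}R^{2p}\big)^{1/2}\leq\alpha^p .
\]
Integrating first in $X_k$ we obtain \eqref{step}.

Iteration of \eqref{step} yields
\begin{equation}
\label{recursion}
\|S\|_p\leq\alpha^{d(d+1)/2}\Big(\sigma_{p,[d]}(S)+\sum_{k=1}^d\|m_k\|_p\Big).
\end{equation}
We finish by induction on $d$, for all spaces $F$ simultaneously. The case $d=1$ is immediate from \eqref{WS}. For $d\geq2$ let $F_k$ be the space of linear maps $T\colon\er^{n_k}\to F$ with the seminorm $\Ex\|TX_k\|$. Leaving the $k$-th argument of $A$ free produces an $F_k$-valued form $S_k$ of order $d-1$ in $(X_j)_{j\neq k}$, whose seminorm equals $m_k$. By \eqref{sigmaZ} and Fubini's theorem, $\sigma_{p,I}(S_k)=\sigma_{p,I}(S)$ for $I\subset[d]\setminus\{k\}$. The induction hypothesis therefore gives
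\[
\|m_k\|_p\leq d!\,\alpha^{(d-1)^3}\max_{I\subset[d]}\sigma_{p,I}(S).
\]
Insert this in \eqref{recursion} and use $1+d\cdot d!\leq(d+1)!$ and $d(d+1)/2+(d-1)^3\leq d^3$.
\end{proof}

\begin{xrem}
Aden-Ali \cite{AA} gave a proof of the real-valued Gaussian estimate of \cite{L06} without chaining, by the PAC-Bayesian method. Our argument shares with that method the idea of trading a supremum for an integral over a random vector.
\end{xrem}

\begin{cor}
\label{logconcave}
Let $X_1,\ldots,X_d$ be independent. Suppose that each of them is log-concave or has independent symmetric coordinates with log-concave tails. Then $\|S\|_p\sim_d\max_{I\subset[d]}\sigma_{p,I}(S)$ for all $p\geq1$.
\end{cor}

\begin{proof}
Lemma \ref{borell} or Theorem \ref{tails} gives $Z_{2p}(X_j)\subset CZ_p(X_j)$. Theorem \ref{zhang} or Theorem \ref{tails}, used with exponent $2p$, then shows that $X_j$ has property $\mathrm{WS}(p,C)$.
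\end{proof}

\begin{xrem}
Every set $I$ is needed. Let $A$ be the identity map of the Euclidean space $H_{[d]}$. Then
\begin{equation}
\label{example}
\|S\|=\prod_{j=1}^d|X_j|_2,\qquad
\sigma_{p,J}(S)=\sup_{|a|_2\leq1}\|\langle a,X_J\rangle\|_p\prod_{j\notin J}\Ex|X_j|_2 .
\end{equation}
Take standard Gaussian vectors with $n_j=1$ for $j\in I$ and $n_j=n$ otherwise. By Lemmas \ref{borell} and \ref{product}, the supremum in \eqref{example} is bounded in $n$. As $n\to\infty$, the ratio $\sigma_{p,J}(S)/\|S\|_p$ tends to $0$ if $J\not\subset I$. If $J\subset I$, it tends to $(\|g\|_1/\|g\|_p)^{|I\setminus J|}$, where $g$ is standard normal. For large $p$, only $J=I$ contributes.
\end{xrem}

\section{Convex case}

To verify \eqref{WS} for a convex measure, we write the vector as a log-concave vector divided by a positive random variable. The representation comes from the usual perspective of a convex function.

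\begin{prop}
\label{convex}
If $r<\infty$ and $1\leq q\leq r/8$, then every $(-1/r)$-concave vector $X$ has property $\mathrm{WS}(q,C)$.
\end{prop}

\begin{proof}
We claim that $X$ has the law of $Y/\xi$, where $Y$ is log-concave, $\xi>0$, and
\begin{equation}
\label{xi}
\|\xi\|_{r/2}=1,\qquad\|1/\xi\|_{r/2}\leq5 .
\end{equation}
Here $Y$ and $\xi$ need not be independent.

Suppose first that $X$ has density $W^{-(n+r)}$ on $\er^n$ with $W$ convex. Let $(Y,\xi)$ have the density
\[
\frac1{\Gamma(n+r)}\,t^{r-1}e^{-tW(y/t)},\qquad y\in\er^n,\ t>0 .
\]
The substitution $y=tx$ shows that this is a probability density and that $Y/\xi$ is distributed as $X$. It is log-concave because $(y,t)\mapsto tW(y/t)$ is convex. By Pr\'ekopa's theorem on marginals, $\xi$ has density $t^{r-1}u(t)$ with $u$ log-concave. For such $u$, the function
\[
a\mapsto\frac1{\Gamma(a)}\int_0^\infty t^{a-1}u(t)\,dt
\]
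is log-concave on $[1,\infty)$, by a theorem of Borell \cite{Bo73}. Comparing its values at $r/2$, $r$ and $3r/2$, and using \eqref{gamma} and $(\log\Gamma)'(x)\leq\log x$, we get
\[
\|\xi\|_{r/2}\|1/\xi\|_{r/2}\leq\Big(\frac{\Gamma(3r/2)\Gamma(r/2)}{\Gamma(r)^2}\Big)^{2/r}\leq\frac{3r}2\cdot\frac{e\,2^{2/r}}r\leq5 .
\]
Multiplying $(Y,\xi)$ by a constant gives \eqref{xi}.

A constant vector satisfies the claim with $\xi=1$. Any other $X$ has the form $x_0+BX'$, where $B$ is linear and $X'$ is a $(-1/r)$-concave vector with a density. If $X'=Y'/\xi$ as above, we take $Y=\xi x_0+BY'$, which is a linear image of the log-concave vector $(Y',\xi)$. This proves the claim.

Let $M$ be a seminorm and $1\leq s\leq r/2$. Since $M(Y)=\xi M(X)$, Markov's inequality gives
\[
\Pr\big(M(Y)>e^6\|M(X)\|_s\big)\leq\Pr(\xi>e^3)+e^{-3s}\leq2e^{-3s}\leq e^{-2s}.
\]
Lemma \ref{borell}, applied to $Y$, shows that $\|M(Y)\|_{4s}\leq C\|M(X)\|_s$. Taking $s=1$ and $M=N$, and then $s=q$ and $M=|\langle t,\cdot\rangle|$, we obtain
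\[
\Ex N(Y)\leq C\Ex N(X),\qquad Z_{4q}(Y)\subset CZ_q(X).
\]
Finally, $4q\leq r/2$, so H\"older's inequality and Theorem \ref{zhang} give
\[
\|N(X)\|_{2q}\leq\|1/\xi\|_{4q}\|N(Y)\|_{4q}\leq C\Big(\Ex N(X)+\sup_{Z_q(X)}N\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Corollary \ref{logconcave} we may assume that $r<\infty$. Put $q=\max\{1,p/8\}$. Lemmas \ref{borell} and \ref{product} yield
\[
\|S\|_p\leq(C\kappa_{p,r})^d\|S\|_q .
\]
If $q=1$, then $\|S\|_q=\sigma_{p,\emptyset}(S)$. Otherwise $1<q<r/8$, and Proposition \ref{convex} with Theorem \ref{tensor} gives
\[
\|S\|_q\leq C(d)\max_I\sigma_{q,I}(S)\leq C(d)\max_I\sigma_{p,I}(S).\qedhere
\]
\end{proof}

For $d=1$ we obtain in particular the following.

\begin{cor}
Inequality \eqref{linear} holds with an absolute constant for every norm, every $(-1/r)$-concave vector and all $1\leq p\leq r-1$.
\end{cor}

\begin{xrem}
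To see that $\kappa_{p,r}^d$ has the right order for $2\leq r<\infty$, let $X_1,\ldots,X_d$ be independent copies of $Y/\xi$. Here $Y\in\er^n$ has density $2^{-n}e^{-|y|_1}$, and $\xi$ is independent of $Y$ with density $t^{r-1}e^{-t}/\Gamma(r)$. The density of $Y/\xi$ is proportional to $(1+|x|_1)^{-(n+r)}$, so this vector is $(-1/r)$-concave. In example \eqref{example} the supremum is again bounded in $n$. Hence for large $n$ the largest mixed weak moment is $\Ex\|S\|$. By \eqref{gamma},
\[
\frac{\|S\|_p}{\Ex\|S\|}\geq\Big(\frac{\|1/\xi\|_p}{\|1/\xi\|_1}\Big)^d
=(r-1)^d\Big(\frac{\Gamma(r-p)}{\Gamma(r)}\Big)^{d/p}\geq\Big(\frac{\kappa_{p,r}}3\Big)^d .
\]
\end{xrem}

\section{Unconditional case}

A random vector is \emph{unconditional} if its law is invariant under changes of signs of the coordinates. Such a vector is \emph{isotropic} if all its coordinates have variance one. We call $X$ \emph{admissible} if it is unconditional and isotropic, and either is log-concave or has independent coordinates with log-concave tails.

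For admissible $X$ put $\|t\|_{X,p}=\|\langle t,X\rangle\|_p$. This norm is invariant under changes of signs, hence nondecreasing in each $|t_i|$, and it satisfies
\begin{equation}
\label{sandwich}
\frac1C\sup\big\{\langle t,x\rangle\colon|x|_\infty\leq1,\ |x|_2\leq\sqrt p\big\}
\leq\|t\|_{X,p}\leq C\big(\sqrt p\,|t|_2+p|t|_\infty\big).
\end{equation}
Indeed, the coordinates have first absolute moments at least $1/C$, so Jensen's inequality reduces the lower bound to the one for Rademacher sums \cite{Hi}. For independent coordinates the upper bound is Bernstein's inequality. For log-concave $X$ it follows from the comparison with independent exponential variables due to Bobkov and Nazarov \cite{BN}.

We will describe $Z_p(X_I)$ in terms of the bodies $Z_p(X_j)$, using sets modelled on those of \cite{AL}. For $j\in P\subset[d]$ and $x\in H_P$, let $\rho_j(x)\in\er^{n_j}$ be the vector whose $i$-th coordinate is the Euclidean norm of the slice $\{i_j=i\}$ of $x$. Define
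\begin{align*}
B_{p,P}&=\{x\in H_P\colon\rho_j(x)\in Z_p(X_j)\text{ for some }j\in P\},\\
T_{p,I}&=\Big\{\bigotimes_{P\in\mathcal P}x^P\colon\mathcal P\text{ is a partition of }I,\ x^P\in B_{p,P}\Big\},\qquad T_{p,\emptyset}=\{1\}.
\end{align*}
Unconditionality gives $B_{p,\{j\}}=Z_p(X_j)$. Together with the Cauchy--Schwarz inequality on each slice, it also gives
\begin{equation}
\label{slices}
\sup\{\langle a,x\rangle\colon\rho_j(x)\in Z_p(X_j)\}=\|\rho_j(a)\|_{X_j,p},\qquad a\in H_P .
\end{equation}

\begin{thm}
\label{explicit}
Let $X_1,\ldots,X_d$ be independent admissible vectors. Then for every $d$-linear map $A$ into a normed space and every $p\geq1$,
\[
\|S\|_p\sim_d\max_{I\subset[d]}\ \sup_{z\in T_{p,I}}\Ex\|A(z\otimes X_{[d]\setminus I})\| .
\]
In the real-valued case, for $I\subset[d]$ and $a\in H_I$,
\begin{equation}
\label{real}
\|\langle a,X_I\rangle\|_p\sim_d\sup_{z\in T_{p,I}}|\langle a,z\rangle| .
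\end{equation}
\end{thm}

The proof requires one more estimate.

\begin{lem}
\label{mean}
Let $X\in\er^n$ be admissible and $p,\gamma\geq1$. Let $U=(U_1,\ldots,U_n)$ have all moments finite and satisfy $\|N(U)\|_4\leq\gamma\Ex N(U)$ for every seminorm $N$. Put $b_i=\|U_i\|_2$ and $s=\sup_{x\in Z_p(X)}\|\langle x,U\rangle\|_p$. Then
\[
\gamma^{-1}\|b\|_{X,p}\leq\Ex\|U\|_{X,p}\leq C(\gamma)\big(\|b\|_{X,p}+s\big),
\]
where $C(\gamma)$ depends only on $\gamma$.
\end{lem}

\begin{proof}
The lower bound follows from $\Ex|U_i|\geq b_i/\gamma$, Jensen's inequality and monotonicity of the norm. For the upper bound we discard the coordinates with $b_i=0$.

For $J\subset[n]$ let $U^J$ be the projection of $U$ onto $\er^J$. By unconditionality, the projection of $Z_p(X)$ onto $\er^J$ is contained in $Z_p(X)$. It has a $\frac12$-net, in its own norm, with at most $5^{|J|}$ points. The maximum of $2|\langle x,U\rangle|$ over this net dominates $\|U^J\|_{X,p}$. Hence
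\begin{equation}
\label{net}
\Ex\|U^J\|_{X,p}^p\leq5^{|J|}(2s)^p .
\end{equation}
This settles the case $n\leq p$.

If $n>p$, choose $\beta>0$ so that the numbers $\pi_i=\min\{1,b_i^2/\beta^2\}$ sum to $p$. The lower bound in \eqref{sandwich}, with $x_i=\sqrt{\pi_i}$, gives
\[
p\beta\leq\sum_ib_i\sqrt{\pi_i}\leq C\|b\|_{X,p}.
\]
Consider the random set $L=\{i\colon|U_i|>\beta\}$. We have $|U-U^L|_\infty\leq\beta$ and $\Ex|U-U^L|_2^2\leq\sum_i\min\{b_i^2,\beta^2\}=p\beta^2$. So the upper bound in \eqref{sandwich} implies
\begin{equation}
\label{small}
\Ex\|U-U^L\|_{X,p}\leq Cp\beta\leq C\|b\|_{X,p}.
\end{equation}

Next we show that $L$ usually belongs to a small family. Put $M=8\gamma^6$ and
\[
\mathcal J=\Big\{J\subset[n]\colon\sum_{i\in J}\log\frac5{\pi_i}\leq Mp\Big\}.
\]
Then $\sum_{J\in\mathcal J}5^{|J|}\leq e^{Mp}\prod_i(1+\pi_i)\leq e^{(M+1)p}$, and \eqref{net} yields
\begin{equation}
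\label{large}
\Ex\max_{J\in\mathcal J}\|U^J\|_{X,p}\leq2e^{M+1}s .
\end{equation}
Since $\Ex U_i^4\leq\gamma^4b_i^4$, we have $\Pr(i\in L)\leq\gamma^4\pi_i^2$. Also $\pi_i\log(5/\pi_i)\leq2$, so Markov's inequality gives
\[
\Pr(L\notin\mathcal J)\leq\frac{\gamma^4}{Mp}\sum_i\pi_i^2\log\frac5{\pi_i}\leq\frac1{4\gamma^2}.
\]
By the Cauchy--Schwarz inequality and the assumption on $U$,
\[
\Ex\big(\|U\|_{X,p}\mathbf 1_{\{L\notin\mathcal J\}}\big)\leq\tfrac12\Ex\|U\|_{X,p}.
\]
The contribution of the event $\{L\in\mathcal J\}$ is at most the sum of the bounds \eqref{small} and \eqref{large}, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
For nonempty $I$, estimate \eqref{real} says that each of the sets $Z_p(X_I)$ and $\operatorname{conv}T_{p,I}$ is contained in $C(d)$ times the other. The expectation in \eqref{sigmaZ} is a seminorm of $z$. So the first assertion follows from \eqref{real} and Corollary \ref{logconcave}, and it remains to prove \eqref{real}.

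Admissible vectors have properties $\mathrm{WS}(1,C)$ and $\mathrm{WS}(2,C)$. By Lemma \ref{product}, every linear image $U$ of a tensor $X_J$ thus satisfies the assumptions of Lemma \ref{mean} with $\gamma=C^d$. Note also that the entries of $X_J$ are orthonormal in $L_2$.

We begin with the lower bound. Let $j\in P$ and $a\in H_P$. Write $\langle a,X_P\rangle=\langle U,X_j\rangle$, where $U$ is a linear image of $X_{P\setminus\{j\}}$. Then $(\|U_i\|_2)_i=\rho_j(a)$, and Lemma \ref{mean} gives
\[
\|\langle a,X_P\rangle\|_p\geq\Ex\|U\|_{X_j,p}\geq\gamma^{-1}\|\rho_j(a)\|_{X_j,p}.
\]
In view of \eqref{slices}, $B_{p,P}\subset\gamma Z_p(X_P)$. For disjoint $P,Q$, the tensor product of points of $Z_p(X_P)$ and $Z_p(X_Q)$ lies in $Z_p(X_{P\cup Q})$, as one sees by multiplying the corresponding independent functions $h$. Hence $T_{p,I}\subset\gamma^dZ_p(X_I)$.

We prove the upper bound by induction on $|I|$. For $|I|\leq1$ it is an equality. Let $|I|\geq2$, fix $j\in I$ and put $I'=I\setminus\{j\}$. Define a linear map $D\colon H_{I'}\to(\er^{n_j},\|\ \|_{X_j,p})$ by $\langle Dy,x\rangle=\langle a,y\otimes x\rangle$. Fubini's theorem, Corollary \ref{logconcave} and the induction hypothesis give
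\begin{align*}
\|\langle a,X_I\rangle\|_p&=\big(\Ex\|DX_{I'}\|_{X_j,p}^p\big)^{1/p}\\
&\leq C(d)\max_{J\subset I'}\ \sup_{z\in T_{p,J}}\Ex\|D(z\otimes X_{I'\setminus J})\|_{X_j,p}.
\end{align*}
Fix $J$ and $z$, and define $a_z\in H_{I\setminus J}$ by $\langle a_z,y\rangle=\langle a,z\otimes y\rangle$. By Lemma \ref{mean}, the last expectation is at most
\[
C(d)\Big(\|\rho_j(a_z)\|_{X_j,p}+\sup_{x\in Z_p(X_j)}\|\langle a,z\otimes x\otimes X_{I'\setminus J}\rangle\|_p\Big).
\]
By \eqref{slices}, the first term is at most the supremum of $\langle a,z\otimes y\rangle$ over $y\in B_{p,I\setminus J}$. By the induction hypothesis, the second is at most $C(d)$ times the supremum of $|\langle a,z\otimes x\otimes z'\rangle|$ over $x\in B_{p,\{j\}}$ and $z'\in T_{p,I'\setminus J}$. Both $z\otimes y$ and $z\otimes x\otimes z'$ belong to $T_{p,I}$, which completes the induction.
\end{proof}

\begin{cor}
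Conjecture \ref{alm} is true.
\end{cor}

\begin{proof}
For standard Gaussian vectors, $Z_p(X_j)$ is the Euclidean ball of radius $\|g\|_p$, and this radius is comparable to $\sqrt p$. Thus $B_{p,P}$ is the Euclidean ball of the same radius in $H_P$. Apply Theorem \ref{explicit}.
\end{proof}

For independent symmetric variables with log-concave tails, the bodies $Z_p(X_j)$ are described up to absolute constants in \cite{GK,L96}. With that description, \eqref{real} becomes the estimate of \cite{AL}, now valid for every $d$. We record the Rademacher case, where the left inequality in \eqref{sandwich} can be reversed \cite{Hi}.

\begin{cor}
Let $X_1,\ldots,X_d$ be independent vectors of independent symmetric signs. For $a\in H_{[d]}$ and $p\geq1$,
\[
\|\langle a,X_{[d]}\rangle\|_p\sim_d\max_{\mathcal P}\sup\Big\{\Big\langle a,\bigotimes_{P\in\mathcal P}x^P\Big\rangle\colon|x^P|_2\leq\sqrt p,\ \min_{j\in P}|\rho_j(x^P)|_\infty\leq1\Big\},
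\]
where $\mathcal P$ runs over the partitions of $[d]$.
\end{cor}

\begin{xrem}
The last two corollaries do not depend on Theorem \ref{zhang}, since for independent coordinates Theorem \ref{tails} suffices. By the decoupling inequalities \cite[Theorem 3.1.1]{dlPG}, they also give two-sided estimates for the undecoupled chaoses $\sum a_{i_1\ldots i_d}\eta_{i_1}\cdots\eta_{i_d}$ in independent standard Gaussian or Rademacher variables $\eta_i$. Here the coefficients must be symmetric and vanish whenever two indices coincide.
\end{xrem}

\end{document}
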